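# The Price of Stabilizing Bandits under Corruption: Sharp Constants and Minimal Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical confidence intervals remain valid on bandit data when the sampling frequencies are stable. Halder et al. (2026) obtain $L^1$-stability under adversarial corruption from a log-barrier penalty, and ask how little regularization suffices. We answer by determining the minimax regret of $K$-armed algorithms whose sampling frequencies have relative $L^1$ error at most $\varepsilon$ under an expected corruption budget $C$. For $\varepsilon$ below a fixed power of $1/\log T$, and in the range of sublinear regret, it is of order $(\sqrt{KT}+KC)/\varepsilon$. We also find the leading constants. When corruption dominates, the minimax regret is asymptotic to $2(K-1)C/\varepsilon$, and every stable algorithm must sample poor arms at a log-barrier rate. When noise dominates and $K\to\infty$, it is asymptotic to $\sqrt{2KT/\pi}/\varepsilon$. When a dominant budget holds almost surely and $K\to\infty$, it falls to $2C\log K/\varepsilon$. The three constants are attained through the log-barrier, the $1/2$-Tsallis entropy and the Shannon entropy, respectively.

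## 1 Introduction

A bandit algorithm chooses its sample sizes from the data, so its sample means need not be asymptotically normal. Normality is restored when each sample size is close, in ratio, to a deterministic number (Lai and Wei, 1982). Halder et al. (2026) strengthen this to an $L^1$ condition on the averaged sampling probabilities. They use it to derive a Berry–Esseen bound and a precise regret formula for a regularized form of EXP3.

Their guarantees cost regret. For an expected corruption budget $C=KT^\beta$ with $\beta<1/2$, their regret bound is of order $C\sqrt T$. Without corruption, certifying stability error $\varepsilon$ through their results gives a regret bound of order at least $K^3\varepsilon^{-6}\sqrt T\log^2T$. They leave open the minimal regularization needed for adaptivity, stability and robustness together.

In this paper we prove lower bounds for all algorithms and construct algorithms that match them. Without a stability requirement, regret $O(\sqrt{KT}+C)$ is attainable in this model (Zimmert and Seldin, 2021). Stability multiplies the first term by $1/\varepsilon$ and the second by $K/\varepsilon$.

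### 1.1 Related work

The closest lower bounds concern uncorrupted data. Praharaj and Khamaru (2025) show that a class of minimax optimal algorithms is unstable. Chen and Lu (2026) prove that sublinear worst-case regret, multiplied by the worst-case standard deviation of a pull count, is $\Omega(T^{3/2})$. Wang, Ye and Zhong (2026) give a finite-time version and match it within a factor $\log K$. These two frontiers concern absolute fluctuations and do not identify a constant. Our noise lower bound also moves along a path of instances, and obtains the constant by integrating a testing bound over all count thresholds. The $1/2$-Tsallis allocation is the fixed point that Han, Khamaru and Zhang (2024) derive for UCB.

The corruption model originates with Lykouris, Mirrokni and Paes Leme (2018). We take gap-based exploration, estimation from the previous epoch only, and discounted accounting of corruption from the BARBAR algorithm of Gupta, Koren and Talwar (2019). Regret of order $KC$ is familiar when the adversary sees the current action (X. Wang et al., 2025). Our adversary does not, and the factor $K$ comes from stability.

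For almost-sure budgets, the offline analogue of our result is the optimality of the exponential mechanism among smooth soft-max functions (McSherry and Talwar, 2007; Epasto et al., 2020). Our lower bound in that case adapts the usual group-privacy argument. Adding a small log-barrier to the entropy follows Bubeck, Cohen and Li (2018).

### 1.2 Contributions

Define
$$
\mathsf B=\frac{2(K-1)C}{\varepsilon},\qquad \mathsf N=\frac{\sqrt{2KT/\pi}}{\varepsilon},\qquad \mathsf H=\frac{2C\log K}{\varepsilon}.
$$

- **Lower bounds.** Theorem 1 shows that an expected budget, sampling noise and an almost-sure budget force regret $\mathsf B$, $\mathsf N$ and $\mathsf H$, respectively. This regret is paid on uncorrupted data. Lemma 1 gives an instance-by-instance form of the first bound.
- **Matching algorithms.** Theorems 2 and 3 attain each quantity, with its constant, in the regime where it dominates.
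- **A separation.** Section 5 shows that, under corruption, $L^1$-stability costs a factor of about $K/\log K$ more than Lai–Wei stability.

### 1.3 Notations

We write $L=\log T$. Limits are taken as $T\to\infty$, and $K\ge2$, $C$ and $\varepsilon$ may depend on $T$. The symbol $O(\cdot)$ hides universal constants, and every $o(1)$ is uniform over instances, adversaries and arms. The standard normal distribution function is $\Phi$.

## 2 Background and problem formulation

An instance is a law $P$ on $[0,1]^K$, with mean $\mu$ and gaps $\Delta_a=\mu_a-\min_b\mu_b$. Round $t$ proceeds as follows.

1. The algorithm chooses a distribution $p_t$ from its past observations.
2. A fresh loss vector $\ell_t\sim P$ is drawn. A possibly randomized adversary sees $\ell_t$ and the past, and outputs $\ell^c_t\in[0,1]^K$.
3. The algorithm draws $A_t\sim p_t$ and observes $\ell^c_{t,A_t}$.

Let $C_{\rm tot}=\sum_t\|\ell^c_t-\ell_t\|_\infty$. The adversary has *expected budget* $C$ if $\mathbb E C_{\rm tot}\le C$, which is the model of Halder et al. It has *hard budget* $C$ if $C_{\rm tot}\le C$ almost surely. Write $\bar p=T^{-1}\sum_tp_t$, and let $n_a$ be the number of pulls of arm $a$. The regret is $T\,\mathbb E\langle\Delta,\bar p\rangle$. The *clean regret* is its supremum over instances when there is no corruption.

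An algorithm is **$(\varepsilon,C)$-stable** if, for every instance and every adversary with budget $C$, some deterministic positive vector $p^\star$ satisfies
$$
\mathbb E\left|\frac{\bar p_a}{p^\star_a}-1\right|\le\varepsilon\qquad\text{for all }a. \tag{1}
$$
The $L^1$-stability of Halder et al. is (1) with $\varepsilon\to0$. Our lower bounds allow $p^\star$ to depend on the adversary. For our algorithms it depends on the environment only through $\mu$.

Let $\mathcal R_{\rm exp}$ and $\mathcal R_{\rm hard}$ be the minimax regrets of $(\varepsilon,C)$-stable algorithms under the two types of budget. The maximum is over instances and adversaries, and the algorithm knows $T,K,C,\varepsilon$.

## 3 Regularized algorithms

### 3.1 A log-barrier is unavoidable

A log-barrier of weight $\lambda$ gives a poor arm probability about $\lambda/\Delta_a$. The next lemma shows that every stable algorithm must do likewise.

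**Lemma 1.** *Let $\varepsilon\le1/2$ and $C>0$. Suppose an algorithm with clean regret $R$ is $(\varepsilon,C)$-stable for the expected budget. For every instance $P$, arm $a$ and $\zeta\in[8C/T,1]$, its uncorrupted run satisfies*
$$
\mathbb E\,\bar p_a\ \ge\ \Big(1-\frac R{\zeta T}\Big)\frac{\lambda'}{\lambda'+\Delta_a+\zeta},\qquad \lambda'=\frac{C}{\varepsilon T}.
$$
*One may take $\lambda'=2C/(\varepsilon T)$ if $P$ is supported in $[d,1-d]^K$ with $d=(\Delta_a+\zeta)/2$, or if $P$ is the point mass at $(0,1,\dots,1)$ and $a\neq1$.*

### 3.2 A three-term regularizer

For $\lambda,\rho>0$ and $\kappa\ge0$, let $Q(\theta)$ minimize
$$
\langle\theta,p\rangle-\lambda\sum_a\log p_a-2\kappa\sum_a\sqrt{p_a}+\rho\sum_ap_a\log p_a
$$
over the simplex. Equivalently, $h(Q_a(\theta))=\theta_a-\nu$ for a scalar $\nu$, where
$$
h(p)=\frac\lambda p+\frac\kappa{\sqrt p}+\rho\log\frac1p .
$$
We also set
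$$
w(p)=-ph'(p)=\frac\lambda p+\frac\kappa{2\sqrt p}+\rho,\qquad s=h(1/K)=K\lambda+\kappa\sqrt K+\rho\log K,\qquad M=1+\frac s\rho .
$$

**Lemma 2.** *Let $q=Q(\theta)$, and write $\Delta_a=\theta_a-\min_b\theta_b$, $w_a=w(q_a)$ and $g_a=\lambda+\kappa\sqrt{q_a}/2$.*

*(a) We have $\Delta_a\le h(q_a)\le\Delta_a+s$ and $\langle\Delta,q\rangle\le s-\lambda$. If $\lambda\ge\rho/K$, then also $\Delta_a+s\le2Mw_a$.*

*(b) For every $d\in\mathbb R^K$, the vector $q'=Q(\theta+d)$ satisfies*
$$
|q'_a/q_a-1|\le2\|d\|_\infty/g_a,\qquad|\log(q_a'/q_a)|\le2\|d\|_\infty/\rho .
$$

*(c) Let $v$ be the probability vector with $v_b\propto q_b/w_b$. Then $v_b\le Mq_b$. If $|e_b|\le rw_b$ for all $b$ and $Mr\le1/8$, then $q'=Q(\theta+e)$ satisfies*
$$
|\log(q'_a/q_a)|\le4Mr,\qquad\frac{q'_a}{q_a}-1=-\frac{e_a-\langle v,e\rangle}{w_a}+O(M^3r^2).
$$

The first bound in (b) is linear in $\|d\|_\infty$, however large $d$ is. This is what an expected budget requires.

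### 3.3 The algorithms

Both algorithms use the centered importance-weighted estimate
$$
\widehat\ell_{t,b}=\tfrac12+(\ell^c_{t,b}-\tfrac12)\,\mathbf 1\{A_t=b\}/p_{t,b}.
$$

**Algorithm 1 (expected budget).** Set
$$
\varepsilon_0=\min\{\varepsilon,L^{-26}\},\qquad\lambda_0=\frac{2C}{\varepsilon T},\qquad\kappa=\frac{\sqrt{2/\pi}}{\varepsilon_0\sqrt T},\qquad s_0=K\lambda_0+\kappa\sqrt K,
$$
$$
\rho=\max\{\sqrt{s_0\kappa},\,s_0/L^2\},\qquad\lambda=\lambda_0+\rho/K,\qquad W=L^{17},\qquad\tau_*=W/\rho^2 .
$$
Let $\tau_1,\dots,\tau_J$ be the geometric sequence with ratio $1+1/L$ and sum $T$, where $J$ is the least integer for which $\tau_1\le W$. Start from $\theta_1=(\frac12,\dots,\frac12)$. In epoch $j=1,\dots,J$:

1. Compute $\widehat\Delta_{j,b}=\min\{1,\ \theta_{j,b}-\min_{b'}\theta_{j,b'}\}$.
2. With $W/0=\infty$, set
$$x_{j,b}=\min\{\tau_j,\tau_*,W/\widehat\Delta_{j,b}^2\},\qquad m_{j,b}=x_{j,b}+(\tau_j-\tau_*)_+\,Q_b(\theta_j).$$
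3. Play the distribution proportional to $m_j$ for $T_j=\lceil\sum_bm_{j,b}\rceil$ rounds, stopping at the horizon.
4. Let $\theta_{j+1}$ be the average of $\widehat\ell_t$ over this epoch.

**Algorithm 2 (hard budget).** Set
$$
\rho=\frac{2C+L^4\sqrt{KT}}{\varepsilon T},\qquad\lambda=\frac\rho{KL^2},\qquad\kappa=0,
$$
and play $p_t=Q\big(T^{-1}\sum_{t'<t}\widehat\ell_{t'}\big)$.

## 4 Theoretical guarantees

### 4.1 Lower bounds

**Theorem 1.** *Let $\varepsilon\to0$, and let $R$ be the clean regret of an $(\varepsilon,C)$-stable algorithm.*

*(i) For the expected budget, if $\mathsf B=o(T)$, then $R\ge(1-o(1))\mathsf B$.*

*(ii) For either budget, even with $C=0$, if $\mathsf N=o(T)$, then $R\ge\mathsf N/25$ for large $T$. If also $K\to\infty$, then $R\ge(1-o(1))\mathsf N$.*

*(iii) For the hard budget, if $\mathsf H=o(T)$ and $K\to\infty$, then $R\ge(1-o(1))\mathsf H$.*

### 4.2 Matching upper bounds

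With the parameters of Algorithm 1, put $\mathsf N_0=\sqrt{2KT/\pi}/\varepsilon_0$ and $\chi=s_0/\kappa$. Note that $\chi\ge\sqrt K\,(1+\mathsf B/\mathsf N_0)$.

**Theorem 2.** *Let $\varepsilon\to0$ and $\mathsf N_0+\mathsf B=o(T)$. Under expected budget $C$, Algorithm 1 satisfies*
$$
\max_a\mathbb E\left|\frac{\bar p_a}{Q_a(\mu)}-1\right|\le\big(1+O(\chi^{-1/4})+o(1)\big)\,\varepsilon ,
$$
*and its regret is at most $\big(1+O(\chi^{-1/4})+o(1)\big)(\mathsf N_0+\mathsf B)$.*

**Theorem 3.** *Let $\varepsilon\to0$, and suppose that $\rho\le1$ in Algorithm 2. Under hard budget $C$, that algorithm is $((1+o(1))\varepsilon,C)$-stable, and its regret is at most*
$$
(1+o(1))\,\frac{(2C+L^4\sqrt{KT})\log K}{\varepsilon}.
$$

Running the algorithms with $\varepsilon$ divided by a constant makes them $(\varepsilon,C)$-stable for large $T$. For Algorithm 2, and for Algorithm 1 when $\chi\to\infty$, any constant above $1$ works. Together with Theorem 1, this gives the minimax regret.

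**Corollary 1.** *Suppose that $\varepsilon\le L^{-26}$ and $\mathsf N+\mathsf B=o(T)$. Then*
$$
\mathcal R_{\rm exp}\asymp\frac{\sqrt{KT}+KC}{\varepsilon},
$$
*and the following asymptotic equalities hold.*

| Regime | Minimax regret | Leading regularizer |
|---|---|---|
| $C\gg\sqrt{T/K}$, any $K\ge2$ | $\mathcal R_{\rm exp}\sim 2(K-1)C/\varepsilon$ | log-barrier |
| $C\ll\sqrt{T/K}$, $K\to\infty$ | $\mathcal R_{\rm exp}\sim\sqrt{2KT/\pi}/\varepsilon$ | $1/2$-Tsallis entropy |
| $C\gg L^4\sqrt{KT}$, $K\to\infty$ | $\mathcal R_{\rm hard}\sim 2C\log K/\varepsilon$ | Shannon entropy |

The restriction on $\varepsilon$ is needed only to control noise. For any $\varepsilon\to0$, the first row holds when $\mathsf N_0\ll\mathsf B\ll T$, and the third holds in its regime when $\mathsf H=o(T)$.

## 5 Inference with corrupted samples

Under Theorem 2, $TQ_a(\mu)\to\infty$ by (5) below, so $n_a/(TQ_a(\mu))\to1$ in probability. Suppose that the variance $\sigma_a^2$ of arm $a$ is bounded away from zero. The martingale $\sum_t(\ell_{t,a}-\mu_a)\mathbf 1\{A_t=a\}$ has predictable variation $\sigma_a^2T\bar p_a$. It is therefore asymptotically standard normal after division by $\sigma_a\sqrt{n_a}$. An arm that the adversary leaves alone thus keeps its Wald interval, even when the budget spent on other arms is far above $\sqrt T$.

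The observed sum for a corrupted arm differs from this martingale by at most $C_{\rm tot}$. For $C\ge1$, running Algorithm 1 with input budget $C^2$ gives $TQ_a(\mu)\ge C^2/\varepsilon$ by Lemma 2(a), which makes the difference negligible. For fixed $K$ and $C=T^\beta$ with $\beta<1/2$, all sample means are then asymptotically normal at regret $T^{\max\{1/2,2\beta\}}$, up to logarithms. The bound of Halder et al. is $T^{1/2+\beta}$.

Finally, the two notions of stability have different prices. Take an expected budget with $L^4\sqrt{KT}\le C=o(T/K)$.

- By Theorem 1(i), $L^1$-stability forces $R/(KC)\to\infty$.
- By Markov's inequality, the adversary respects the hard budget $C/\varepsilon$ with probability at least $1-\varepsilon$. Algorithm 2 with that input gives $\bar p_a/p_a^\star\to1$ in probability. Its regret is $O(C\log K/\varepsilon^2)$, and $\varepsilon$ may vanish arbitrarily slowly.

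## 6 Proof of Theorem 1

We use the following fact about mixtures. All lemmas are proved in Appendix A.

**Lemma 3.** *Let $X\ge0$ satisfy $\mathbb E|X/x-1|\le\varepsilon\le1/2$ for some $x>0$. Suppose its law is $(1-\alpha)P_0+\alpha P_1$, where $P_i$ has mean $u_i$. If $\alpha\le1/4$, then $u_0\ge\alpha u_1/(\alpha+\varepsilon)$. If $\alpha=1/2$, then $u_0\ge(1-2\varepsilon)u_1$.*

### Part (i): Expected budget

We may assume $C>0$ and $R\le\mathsf B$. Apply Lemma 1 to the point mass at $(0,1,\dots,1)$ with $\zeta=\sqrt{\mathsf B/T}$. This is admissible for large $T$, because $C/T\le\zeta^2$ and $\zeta\to0$. Summing over the $K-1$ poor arms gives
$$
R\ge(K-1)T\,(1-\zeta)\frac{\lambda'}{\lambda'+1+\zeta}=(1-o(1))\mathsf B,\qquad\lambda'=\frac{2C}{\varepsilon T}.
$$

### Part (ii): Sampling noise

We may assume $R\le\mathsf N$. The hypothesis $\mathsf N=o(T)$ says that $\sqrt{K/T}=o(\varepsilon)$. Fix constants $K_0\le K$, $\beta\in(0,1)$, $z_0>0$ and $1<x_0<x_1<(1-\beta)K_0$. Put $I=[x_0T/K,\,x_1T/K]$.

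When all arms are independent Bernoulli$(1/2)$, some arm $a$ has $\mathbb En_a\le T/K$. Let $P_y$ be the instance in which the mean of this arm is changed to $1/2-y$, and let $n^\star=n^\star(y)=Tp_a^\star$ be its uncorrupted target. The martingale $n_a-T\bar p_a$ has second moment at most $T\mathbb E\bar p_a\le2n^\star$. Hence
$$
\mathbb E_y|n_a-n^\star|\le\varepsilon n^\star+\sqrt{2n^\star}. \tag{2}
$$
Define $F_m(y)=\mathbb P_y(n_a>m)$.

**Step 1: every threshold is crossed.** By (1) and (2), $F_m(0)\to0$ uniformly over $m\in I$. At $y_1=R/(\beta T)=o(1)$, the regret bound gives $\mathbb En_a\ge(1-\beta)T$. By (1) and (2) again, $F_m(y_1)\to1$ uniformly over $I$. Since $F_m$ is continuous, $F_m(y_m)=1/2$ for some $y_m\in[0,y_1]$.

**Step 2: each crossing is slow.** The event $\{n_a>m\}$ is determined by the first $\lfloor m\rfloor$ samples of arm $a$ and by independent randomness whose law does not involve $y$. Thus $F_m$ is the power function of a randomized test on $\lfloor m\rfloor$ Bernoulli variables.

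By the Neyman–Pearson lemma, $F_m$ lies between the power functions of the two one-sided binomial tests of size $1/2$ at $y_m$. The normal approximation to the binomial then gives
$$
\min\{F_m,1-F_m\}\Big(y_m+\frac z{2\sqrt m}\Big)\ge\Phi(-|z|)-o(1),
$$
uniformly over $m\in I$ and $|z|\le z_0$.

Let $G(m,y)$ equal $\min\{F_m(y),1-F_m(y)\}$ when this is at least $\Phi(-z_0)/2$, and zero otherwise. With $Y=[-z_0\sqrt{K/T},\ y_1+z_0\sqrt{K/T}]$, we obtain
$$
\int_I\int_YG(m,y)\,dy\,\frac{dm}m\ge\sqrt{\frac KT}\,\big(x_0^{-1/2}-x_1^{-1/2}\big)\Big(\int_{-z_0}^{z_0}\Phi(-|z|)\,dz-o(1)\Big). \tag{3}
$$

**Step 3: few thresholds are crossed at once.** Fix $y\in Y$. If $G(m,y)>0$, Markov's inequality gives $|m-n^\star|\,\Phi(-z_0)/2\le\mathbb E_y|n_a-n^\star|$. For $m\in I$, this and (2) force $n^\star=(1+o(1))m$, uniformly. Moreover,
$$
\int_0^\infty G\,dm\le\int_0^{n^\star}(1-F_m)\,dm+\int_{n^\star}^\infty F_m\,dm=\mathbb E_y|n_a-n^\star|.
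$$
Therefore $\int_IG\,dm/m\le(1+o(1))(\varepsilon+\sqrt{2K/T})=(1+o(1))\varepsilon$. The left side of (3) is then at most
$$
(1+o(1))\,\varepsilon\Big(\frac R{\beta T}+2z_0\sqrt{\frac KT}\Big).
$$

Let $T\to\infty$, then $z_0\to\infty$, and let $x_0,x_1$ tend to the ends of their range. Since $\int_{\mathbb R}\Phi(-|z|)\,dz=\sqrt{2/\pi}$,
$$
\liminf\frac R{\mathsf N}\ge\beta\Big(1-\frac1{\sqrt{(1-\beta)K_0}}\Big).
$$
For $K_0=2$ and $\beta=1/4$, this exceeds $1/25$. If $K\to\infty$, let $K_0\to\infty$ and then $\beta\to1$.

### Part (iii): Hard budget

When all losses equal $1/2$, some arm $a$ has $\mathbb E\bar p_a\le1/K$. Now let $P_y$ give that arm the constant loss $1/2-y$ and all others the loss $1/2+y$. Write $u(y)=\mathbb E_y\bar p_a$ for the uncorrupted run, and put $d=C/T$.

On $P_{y+d}$, an adversary with hard budget $C$ can toss a fair coin and display either $P_y$ or $P_{y+2d}$ throughout. Lemma 3 gives $u(y)\ge(1-2\varepsilon)u(y+2d)$. Take
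$$
k=\left\lfloor\frac{\log K-\log\log K}{-\log(1-2\varepsilon)}\right\rfloor=(1-o(1))\frac{\log K}{2\varepsilon}.
$$
Then $2kd=o(1)$, so all these instances are admissible, and $u(2kd)\le1/\log K$. The regret on $P_{2kd}$ is at least $4kC(1-1/\log K)=(1-o(1))\mathsf H$. ∎

## 7 Proof of Theorem 2

The estimation noise is $\xi_t=(\widehat\ell_t-\ell_t^c)+(\ell_t-\mu)$. We need two lemmas about martingales.

**Lemma 4.** *The $\xi_t$ are martingale differences with $|\xi_{t,b}|\le2/p_{t,b}$. The conditional variance of $\xi_{t,b}$ is at most $1/(4p_{t,b})$. For a probability vector $v$, that of $\langle v,\xi_t\rangle$ is at most $\sum_bv_b^2/(2p_{t,b})$.*

**Lemma 5.** *Let $X$ be a finite sum of martingale differences bounded by $b$, whose conditional variances sum to at most a deterministic $V$. If $b^2/V\to0$, then $\mathbb E|X|\le(1+o(1))\sqrt{2V/\pi}$.*

For any $b$ and $V$, the inequality of Freedman (1975) shows that such a sum satisfies
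$$
\mathbb P\big(|X|>\sqrt{12VL}+4bL\big)\le2T^{-6}. \tag{4}
$$

Throughout, $T$ is large, $q=Q(\mu)$, and $w_a,g_a,v$ are as in Lemma 2 with $\theta=\mu$.

**Step 1: parameters and rounding.** The hypotheses give $K\le T$ and $\rho\le s_0=o(1)$. Since $\log K\le\min\{2\log\chi,L\}$,
$$
s=s_0+\rho(1+\log K)=s_0\big(1+O(\chi^{-1/4})+O(1/L)\big),\qquad M=O(\min\{L^2,\sqrt\chi\}).
$$
By Lemma 2(a), $\kappa/\sqrt{q_a}\le\Delta_a+s\le2$. Hence
$$
(\Delta_a+s)^{-2}=O(\varepsilon_0^2Tq_a),\qquad\frac1{Tq_a}=O(\varepsilon_0^2). \tag{5}
$$
We also have $J=O(L^2)$, $\tau_1\ge W/3$, $\tau_J\ge T/(L+1)$ and
$$
K\tau_*\le WL^4/\kappa^2=O(L^{21}\varepsilon_0^2T). \tag{6}
$$

Some arm has $\widehat\Delta_{j,b}=0$, so $\tau_j\le T_j\le\tau_j+K\tau_*+1$. The epochs therefore fill the horizon. Only the last is cut short, by a fraction $f=O(L^{24}\varepsilon_0^2)$ of its length. With $S_a=\sum_jm_{j,a}$, we have
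$$
-fS_a\le T\bar p_a-S_a\le J .
$$
Both $f$ and $J/(Tq_a)$ are $o(\varepsilon)$. It thus suffices to bound $\mathbb E|S_a/(Tq_a)-1|$.

**Step 2: propagation of corruption.** For $j<J$, write $\theta_{j+1}=\mu+e_{j+1}+d_{j+1}$. Here $e_{j+1}$ and $d_{j+1}$ are the averages over epoch $j$ of $\xi_t$ and $\ell_t^c-\ell_t$.

In that epoch $T_jp_{t,b}\ge m_{j,b}\ge W/3$. Apply (4) conditionally on the start of each epoch. On an event $\mathcal G$ of probability at least $1-2T^{-4}$,
$$
|e_{j+1,b}|\le c_0\sqrt{L/m_{j,b}}\qquad\text{for all }j<J\text{ and all }b, \tag{7}
$$
with $c_0$ universal. Since $S_a\le T$ and $1/q_a\le T$, the complement of $\mathcal G$ contributes $O(T^{-3})=o(\varepsilon)$. We work on $\mathcal G$ through Step 4.

Put $r_0=c_0L^{-8}$ and $\delta_j=\max\{\sqrt{W/\tau_j},\rho\}$, so that $x_{j,b}=W/\max\{\widehat\Delta_{j,b},\delta_j\}^2$. Define
$$
U_1=0,\qquad U_{j+1}=\|d_{j+1}\|_\infty+2r_0U_j .
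$$
Since $T_j\ge\tau_j$, we have $\sum_j\tau_{j+1}\|d_{j+1}\|_\infty\le(1+1/L)C_{\rm tot}$. Summing the recursion gives
$$
\sum_j\tau_jU_j\le(1+O(1/L))\,C_{\rm tot}. \tag{8}
$$

We claim that, for all $b$,
$$
|\widehat\Delta_{j,b}-\Delta_b|\le2r_0\Delta_b+\delta_j+2U_j, \tag{9}
$$
$$
|\theta_{j+1,b}-\mu_b|\le r_0(2\Delta_b+\delta_j)+U_{j+1}. \tag{10}
$$
Inequality (9) holds for $j=1$ because $\delta_1\ge1$. Given (9), inequality (7) yields
$$
|e_{j+1,b}|\le r_0\max\{\widehat\Delta_{j,b},\delta_j\}\le r_0(2\Delta_b+\delta_j+2U_j),
$$
which implies (10). In turn, (10) gives $|\min_b\theta_{j+1,b}-\min_b\mu_b|\le r_0\delta_j+U_{j+1}$. As $2r_0\delta_j\le\delta_{j+1}$, inequality (9) follows for $j+1$.

**Step 3: the exploration term.** We show that
$$
\frac{x_{j,a}}{q_a}\le(1+O(1/L))\min\{\tau_j,\tau_*\}\frac{2U_j}{g_a}+O(L^{23}\varepsilon_0^2T). \tag{11}
$$
There are three cases.

- Suppose $\Delta_a<Ls$. Then $\Delta_a+s=O(L^3\rho)$, so $x_{j,a}\le W/\rho^2=O(L^{23}(\Delta_a+s)^{-2})$. Apply (5).
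- Suppose $\Delta_a\ge Ls$ and $2U_j<(1-3/L)\Delta_a$. By (9), $\max\{\widehat\Delta_{j,a},\delta_j\}\ge\Delta_a/L$. Hence $x_{j,a}\le WL^2/\Delta_a^2$, and (5) applies again.
- Otherwise, $g_a/q_a\le h(q_a)\le(1+1/L)\Delta_a\le(1+O(1/L))\,2U_j$. Use $x_{j,a}\le\min\{\tau_j,\tau_*\}$.

**Step 4: the regularized term.** Let $\tau_j>\tau_*$. Then $j\ge2$ and $\delta_{j-1}\le2\rho\le2s$. By (10) and Lemma 2(a), we can write $\theta_j=\mu+e'+d'$ with $|e'_b|\le4r_0Mw_b$ and $\|d'\|_\infty\le U_j$. Since $r_0M^2=O(L^{-4})$, Lemma 2(c) followed by Lemma 2(b) gives, for every arm,
$$
\Big|\frac{Q_a(\theta_j)}{q_a}-1\Big|\le O(L^{-4})+(1+O(1/L))\frac{2U_j}{g_a},\qquad\Big|\log\frac{Q_a(\theta_j)}{q_a}\Big|\le O(L^{-4})+\frac{2U_j}\rho. \tag{12}
$$

Let $I_j$ be the indicator that $\tau_j>\varepsilon_0T$ and that $m_{j-1,b}\ge(1-4/L)\tau_{j-1}q_b$ for all $b$. It is known at the start of epoch $j-1$. We handle the $O(L^{-4})$ term in (12) in three cases.

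*Case $\tau_j\le\varepsilon_0T$.* These $\tau_j$ sum to at most $(L+1)\varepsilon_0T$. After weighting by $\tau_j$, the term contributes $o(\varepsilon T)$ in total.

*Case $\tau_j>\varepsilon_0T$ and $I_j=0$.* By (6), $\tau_*/\tau_{j-1}=O(L^{-5})$. If $U_{j-1}\le\rho/L$, the second bound in (12), applied to epoch $j-1$, would give $I_j=1$. So $U_{j-1}>\rho/L$. Since $g_a\le s=O(L^2\rho)$, the term is at most $O(1/L)\,U_{j-1}/g_a$.

*Case $I_j=1$.* By (7) and $w_b\ge\kappa/(2\sqrt{q_b})$, we have $|e_{j,b}|\le r_jw_b$ with
$$
r_j=O\big(\varepsilon_0\sqrt{LT/\tau_j}\big)=O(L^{-12}).
$$
Apply Lemma 2(c) to $e_j$ and Lemma 2(b) to $d_j$. In place of (12) we get
$$
\Big|\frac{Q_a(\theta_j)}{q_a}-1+\frac{e_{j,a}-\langle v,e_j\rangle}{w_a}\Big|\le(1+O(1/L))\frac{2U_j}{g_a}+O\Big(\frac{L^7\varepsilon_0^2T}{\tau_j}\Big).
$$

Now sum the identity
$$
m_{j,a}-\tau_jq_a=x_{j,a}-\min\{\tau_j,\tau_*\}q_a+(\tau_j-\tau_*)_+\big(Q_a(\theta_j)-q_a\big)
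$$
over the $O(L^2)$ epochs. The three cases, together with (6), (8), (11) and $L^{25}\varepsilon_0\to0$, show that on $\mathcal G$
$$
\Big|\frac{S_a}{Tq_a}-1\Big|\le|X|+|X'|+(1+O(1/L))\frac{2C_{\rm tot}}{Tg_a}+o(\varepsilon), \tag{13}
$$
where
$$
X=\sum_j\frac{I_j(\tau_j-\tau_*)}{Tw_a}\,e_{j,a},\qquad X'=\sum_j\frac{I_j(\tau_j-\tau_*)}{Tw_a}\,\langle v,e_j\rangle .
$$

**Step 5: the constant.** Both $X$ and $X'$ are martingale sums on the whole probability space. By Lemma 4 and the definition of $I_j$, the conditional variances of $X$ sum to at most
$$
V=\frac{1+O(1/L)}{4Tq_aw_a^2}.
$$
Its increments are $O(1/(Tq_aw_a))$, which is $o(\sqrt V)$ by (5). Lemma 5, the definition of $\kappa$ and the inequality $g_a\le q_aw_a$ give
$$
\mathbb E|X|\le(1+o(1))\,\varepsilon_0\,\frac{\kappa\sqrt{q_a}/2}{g_a}.
$$
The corruption term satisfies
$$
\frac{2\,\mathbb EC_{\rm tot}}{Tg_a}\le\varepsilon\,\frac\lambda{g_a}.
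$$
Since $g_a=\lambda+\kappa\sqrt{q_a}/2$, these two bounds add to at most $(1+o(1))\varepsilon$.

Next, $\sum_bv_b^2/q_b\le M$ by Lemma 2(c). Lemma 4 and $w_a\ge\rho\ge\kappa\sqrt\chi$ then give
$$
\mathbb E|X'|=O\big(\sqrt{M/T}\,/\rho\big)=O(\chi^{-1/4}\varepsilon_0).
$$
Substituting into (13) proves the stability bound.

Consequently, the regret is at most $(1+O(\varepsilon))T\langle\Delta,q\rangle$. By Lemma 2(a),
$$
T\langle\Delta,q\rangle\le T(s-\lambda)\le\mathsf B+\mathsf N_0+T(s-s_0).
$$
Step 1 and $Ts_0\le2(\mathsf B+\mathsf N_0)$ complete the proof. ∎

## 8 Proof of Theorem 3

Let $q_t=Q((t-1)\mu/T)$ and $p^\star=T^{-1}\sum_tq_t$. The assumption $\rho\le1$ gives $\sqrt{K/T}\le\varepsilon L^{-4}$. Hence $M=O(L)$, and Lemma 2(a) gives $q_{t,b}\ge\lambda/(1+s)\ge1/T$.

**Stability.** For $t'\le t$, Lemma 2(a) also gives
$$
\frac\lambda{q_{t',b}}\le\frac{t'-1}T\Delta_b+s\le h(q_{t,b})+s=O(L)\,w(q_{t,b}).
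$$
Apply (4) to the differences $\xi_{t',b}\mathbf 1\{p_{t',b}\ge q_{t',b}/2\}$, and use $w\ge\rho$. With probability at least $1-2T^{-4}$, for all $t$ and $b$,
$$
\Big|\frac1T\sum_{t'<t}\xi_{t',b}\mathbf 1\{p_{t',b}\ge q_{t',b}/2\}\Big|\le O\Big(\frac L{\sqrt{\lambda\rho T}}+\frac{L^2}{\lambda T}\Big)w(q_{t,b})=O(\varepsilon L^{-2})\,w(q_{t,b}).
$$

On this event, suppose $p_{t'}\ge q_{t'}/2$ coordinatewise for all $t'<t$. Then the display bounds the noise in the argument of $Q$ at time $t$. The corruption in that argument has sup norm at most $C/T$. By Lemma 2(c) and (b),
$$
|\log(p_{t,a}/q_{t,a})|\le O(M\varepsilon L^{-2})+\frac{2C}{\rho T}\le(1+o(1))\varepsilon .
$$
In particular $p_t\ge q_t/2$, so by induction this bound holds for all $t$. Averaging gives $|\bar p_a/p_a^\star-1|\le(1+o(1))\varepsilon$. The complementary event contributes $O(T^{-3})=o(\varepsilon)$.

**Regret.** Let $\Lambda(x)$ be the minimum value of the objective defining $Q(x\Delta)=Q(x\mu)$. It is concave, with derivative $\langle\Delta,Q(x\mu)\rangle\in[0,1]$. Hence
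$$
\sum_t\langle\Delta,q_t\rangle\le1+T\big(\Lambda(1)-\Lambda(0)\big).
$$
We have $\Lambda(0)\ge-\rho\log K$. Mixing a best arm with weight $1/T$ of the uniform distribution gives
$$
\Lambda(1)\le1/T+K\lambda\log(KT)\le1/T+2\rho/L .
$$
Thus $T\langle\Delta,p^\star\rangle\le(1+o(1))T\rho\log K$. By stability, the same bound holds for the regret. ∎

## 9 Discussion

The log-barrier of Halder et al. has the right shape for their corruption model. When corruption dominates, its minimal weight is $(1+o(1))\,2C/(\varepsilon T)$, and no other method lowers the resulting regret. The factor $K$ is caused by rare runs with heavy corruption. It becomes $\log K$ if the budget is hard, or if stability is required only in probability.

Several questions remain. For $C$ of order $\sqrt{T/K}$ and $K\to\infty$, our bounds differ by a factor of at most $2+o(1)$. We have not found the noise or hard-budget constants for fixed $K$. The exponent $26$ is not optimized, and our upper bound does not match the noise lower bound when $\varepsilon$ vanishes much more slowly than $L^{-26}$. Finally, the lower bounds concern stability, and do not exclude cheaper routes to valid inference that avoid it.

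## References

- Bubeck, S., Cohen, M. B. and Li, Y. (2018). Sparsity, variance and curvature in multi-armed bandits. *ALT*.
- Chen, Y. and Lu, J. (2026). Bandit allocational instability. arXiv:2602.07472.
- Epasto, A., Mahdian, M., Mirrokni, V. and Zampetakis, M. (2020). Optimal approximation–smoothness tradeoffs for soft-max functions. arXiv:2010.11450.
- Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3.
- Gupta, A., Koren, T. and Talwar, K. (2019). Better algorithms for stochastic bandits with adversarial corruptions. *COLT*.
- Halder, B., Sengupta, I., Chowdhury, K., Praharaj, S. and Khamaru, K. (2026). Stabilizing bandits using regularization: precise regret and a quantitative central limit theorem. arXiv:2603.10184.
- Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- Han, Q., Khamaru, K. and Zhang, C.-H. (2024). UCB algorithms for multi-armed bandits: precise regret and adaptive inference. arXiv:2412.06126.
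- Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10.
- Lykouris, T., Mirrokni, V. and Paes Leme, R. (2018). Stochastic bandits robust to adversarial corruptions. arXiv:1803.09353.
- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Praharaj, S. and Khamaru, K. (2025). On instability of minimax optimal optimism-based bandit algorithms. arXiv:2511.18750.
- Wang, K., Ye, Y. and Zhong, H. (2026). Toward the optimal regret–instability trade-off in multi-armed bandits. arXiv:2608.17841.
- Wang, X., et al. (2025). Stochastic bandits robust to adversarial attacks. arXiv:2408.08859.
- Zimmert, J. and Seldin, Y. (2021). Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR* 22.

## A Proofs of key lemmas

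### A.1 Proof of Lemma 3

By Jensen's inequality,
$$
(1-\alpha)|u_0-x|+\alpha|u_1-x|\le\varepsilon x .
$$
Let $\alpha\le1/4$. If $x\le u_0$, then $\alpha u_1\le(\alpha+\varepsilon)x\le(\alpha+\varepsilon)u_0$. If $x>u_0$, then, since $2\alpha+\varepsilon\le1$,
$$
\alpha u_1\le(1-\alpha)u_0-(1-2\alpha-\varepsilon)x\le(\alpha+\varepsilon)u_0 .
$$

Let $\alpha=1/2$. If $x\le u_1$, then $u_1-u_0\le2\varepsilon x\le2\varepsilon u_1$. If $x>u_1$, then $u_0\ge(1-2\varepsilon)x\ge(1-2\varepsilon)u_1$. ∎

### A.2 Proof of Lemma 1

We first give a map that moves each loss vector by at most $d$ in sup norm and makes arm $a$ best, in mean, by a margin of at least $\zeta$.

- In general, take $d=\min\{1,\Delta_a+\zeta\}$. Replace $\ell_a$ by $(1-d)\ell_a$, and each other $\ell_b$ by $(1-d)\ell_b+d$.
- In the two special cases, take $d=(\Delta_a+\zeta)/2$. Replace $\ell_a$ by $\ell_a-d$, and each other $\ell_b$ by $\min\{1,\ell_b+d\}$.

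The image of $P$ is itself an instance. On it, the clean regret bound gives $\mathbb E\bar p_a\ge1-R/(\zeta T)$.

Consider the adversary that, with probability $\alpha=C/(dT)\le1/4$, applies the map in every round, and otherwise does nothing. Its expected budget is $C$. The law of $\bar p_a$ is then the corresponding mixture of its laws in two uncorrupted runs. By Lemma 3, the uncorrupted run on $P$ satisfies
$$
\mathbb E\bar p_a\ge\Big(1-\frac R{\zeta T}\Big)_+\frac C{C+\varepsilon dT}.
$$
Substituting the two values of $d$ gives the claim. ∎

### A.3 Proof of Lemma 2

**(a)** We have $h(q_a)=\Delta_a+h(\max_bq_b)$, and $\lambda\le h(\max_bq_b)\le s$ because $h$ is decreasing. Concavity of $p\mapsto ph(p)$ gives $\sum_aq_ah(q_a)\le s$. These facts prove the first two claims.

If $\lambda\ge\rho/K$, then $\rho\log(1/q_a)\le\rho\log K+\lambda/q_a$. Hence $\Delta_a\le2w_a+s$. Since $w_a\ge\rho$, we get $\Delta_a+s\le2w_a+2s\le2Mw_a$.

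**(b)** We have $h(q'_a)-h(q_a)=d_a-\eta$, where $\eta$ is the change in $\nu$. Both vectors sum to one, so $\min_bd_b\le\eta\le\max_bd_b$. Thus $|h(q'_a)-h(q_a)|\le2\|d\|_\infty$.

The three terms of $h$ move in the same direction. The entropy term gives the logarithmic bound. Since $q_a,q'_a\le1$, the other two give
$$
|h(q'_a)-h(q_a)|\ge|q'_a-q_a|\Big(\frac\lambda{q_a}+\frac\kappa{2\sqrt{q_a}}\Big)=g_a\Big|\frac{q_a'}{q_a}-1\Big| .
$$

**(c)** Put $Z=\sum_bq_b/w_b$. By Cauchy–Schwarz,
$$
1/Z\le\sum_bq_bw_b\le s+\rho=M\rho .
$$
Hence $v_b\le M\rho\,q_b/w_b\le Mq_b$. These bounds hold at every $\theta$.

Along the path $q(z)=Q(\theta+ze)$ for $z\in[0,1]$, implicit differentiation gives
$$
\frac d{dz}\log q_a(z)=-\frac{e_a-\langle v(z),e\rangle}{w(q_a(z))}.
$$
As long as every ratio $q_b(z)/q_b$ lies in $[1/2,2]$, we have $|e_b|\le2r\,w(q_b(z))$, and so $|\langle v(z),e\rangle|\le2rM\rho$. The derivative is then at most $4Mr\le1/2<\log2$ in absolute value. The path therefore never leaves this region, which proves the first bound.

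Let $y_b=q'_b/q_b-1=O(Mr)$. Since $|p^2h''(p)|\le2w(p)$, Taylor expansion of $h(q'_b)-h(q_b)=e_b-\eta$ gives
$$
y_b=-\frac{e_b-\eta}{w_b}+O(M^2r^2).
$$
The identity $\sum_bq_by_b=0$ yields $\eta=\langle v,e\rangle+O(M^2r^2/Z)$. Substituting, and using $1/(Zw_a)\le M$, proves the expansion. ∎

### A.4 Proof of Lemma 4

Given the past, $\ell_t$ and $\ell^c_t$, the variable
$$
\widehat\ell_{t,b}-\ell^c_{t,b}=(\ell^c_{t,b}-\tfrac12)\big(\mathbf 1\{A_t=b\}/p_{t,b}-1\big)
$$
has mean zero. It is bounded by $1/(2p_{t,b})$ and has variance at most $(1/p_{t,b}-1)/4$. It is therefore orthogonal to $\ell_{t,b}-\mu_b$, which is centered given the past, bounded by $1$, and has variance at most $1/4$. This proves the claims about $\xi_{t,b}$.

Only one arm is drawn in each round. The same decomposition therefore bounds the conditional variance of $\langle v,\xi_t\rangle$ by $\sum_bv_b^2/(4p_{t,b})+1/4$. Finally, $\sum_bv_b^2/p_{t,b}\ge1$ by Cauchy–Schwarz. ∎

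### A.5 Proof of Lemma 5

Let $V'\le V$ be the sum of the conditional variances, and let $n=\lceil V/b^2\rceil$. Append $n$ increments $\pm\sqrt{(V-V')/n}$ with independent fair signs, and call the new sum $\widetilde X$. By Jensen's inequality, $\mathbb E|X|\le\mathbb E|\widetilde X|$.

The increments of $\widetilde X/\sqrt V$ are uniformly $o(1)$, and their conditional variances sum to exactly $1$. The martingale central limit theorem (Hall and Heyde, 1980, Chapter 3) states that such sums converge in law to $\mathcal N(0,1)$. Their second moments equal $1$, so they are uniformly integrable. Hence $\mathbb E|\widetilde X|/\sqrt V\to\sqrt{2/\pi}$. ∎
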